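\documentclass{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Proof}{\noindent{\it Proof.} }

\title{Fast {\it Cl}-type inhibitory neurons with delayed feedback have worst-case Markov approximation error of order $n^{-2/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For a class of spiking neurons stimulated with a Poisson stream and reset to rest through a
one-impulse delayed feedback line, the output is known to be non-Markov. We find how large this
effect can be. It is measured by the least mean total variation error of predicting the next
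interspike interval from the last $n$ intervals in the stationary regime. It is proven that the
supremum of this error over all neurons of the class, input intensities and delays has the exact
order $n^{-2/3}$. If the reset is allowed to be partial, the exact order is $n^{-1/2}$.
In both cases the neuron giving the lower bound depends on $n$.
\end{abstract}

\section{Introduction}

A neuron which is driven by a Poisson stream and returns to rest after each spike has independent
interspike intervals (ISIs). Delayed feedback destroys the independence. The resulting ISI stream
is not a Markov chain of any order. This was proven by Kravchuk and Vidybida \cite{KV} for the
inhibitory binding neuron with threshold 2, and by Vidybida for a class of excitatory neurons
\cite{Vexc} and for a class of neurons with fast {\it Cl}-type inhibition \cite{V}. The
distribution of a single ISI under such inhibition was later found in \cite{VS,SV}.

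The result of \cite{V} is qualitative. Its proof locates a jump of a conditional density, in a
region where many consecutive ISIs fit into one delay. The closing section of \cite{V} asks how
strongly the Markov property is broken, and how well the stream can be approximated by a Markov
one. We answer this question for the class as a whole: for each order $n$ we find, up to a
constant factor, the largest possible approximation error.

The closest quantitative results known to us concern general sources. Travers and Crutchfield
\cite{TC} studied finite-state sources whose state can be recovered exactly from the output.
For those, the error decays exponentially, with constants depending on the source. Sharan, Kakade,
Liang and Valiant \cite{SKLV} proved that order $n$ gives an average total variation error
$O(\sqrt{I/n})$, where $I$ is the mutual information between past and future. They also showed
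that this cannot be improved for hidden Markov models. Neither result gives directly a bound
uniform over our class, in which the hidden state is continuous and the delay is arbitrary.
We obtain such a bound, and its exponent $2/3$ is better than the general exponent $1/2$.

\subsection{Biological inspiration}

In \cite{V}, the chloride current through a GABA$_a$ autapse is idealized as an instantaneous and
complete reset of the membrane. It is noted there that a single impulse at a real autapse removes
only a part of the excitation, and this case is left aside. We treat both cases, and they turn out
to have different exponents. With partial reset, the worst order is attained by a regularly firing
perfect integrator. With complete reset, it is attained by an abstract neuron whose output is
almost Poisson.

\section{Definitions and assumptions}

\subsection{Neuron without feedback}

The class of neurons is that of \cite{V}:
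\begin{itemize}
\item Cond0: The output is a deterministic function of the input.
\item Cond1: The input is a stationary Poisson stream of excitatory impulses, of some intensity
$\lambda$.
\item Cond2: Spikes occur only at the moments of input impulses.
\item Cond3: Each spike returns the neuron to its resting state.
\item Cond4: Without feedback, the ISI has a probability density function (pdf) $p(t)$ which is
bounded, continuous, positive for $t>0$ and zero at $t=0$.
\end{itemize}
We put $P(s)=\int_s^\infty p(t)\,dt$. By $X,X_1,X_2,\dots$ we denote independent random variables
with pdf $p$.

\subsection{Feedback line action}

The line is also that of \cite{V}:
\begin{itemize}
\item Prop1: An impulse passes through the line in a fixed time $\Delta>0$.
\item Prop2: The line holds at most one impulse. A spike enters the line if and only if the line
is empty.
\item Prop3: An impulse arriving from the line puts the neuron into its resting state and has no
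other effect.
\end{itemize}
In order to cover partial reset, we also consider a weaker form of Prop3:
\begin{itemize}
\item Prop3$'$: An arriving impulse changes the state of the neuron by some fixed rule. It does
not trigger a spike, and the neuron still fires later with probability one. By Cond3, the effect
ends at that firing.
\end{itemize}

Let $t_j$ be the consecutive ISIs. At the beginning of $t_j$ the line holds an impulse. Its
remaining travel time, or time to live, is denoted by $s_j\in(0,\Delta]$ and called the state. Then
\begin{equation}\label{update}
s_{j+1}=s_j-t_j\ \text{ if } t_j<s_j,\qquad s_{j+1}=\Delta\ \text{ otherwise}.
\end{equation}
Given all the past and $s_j=s$, the ISI $t_j$ has a pdf $q_s$, and
\begin{equation}\label{before}
q_s(t)=p(t),\qquad t<s.
\end{equation}
This holds under Prop3$'$. Under Prop3 one has in addition, see \cite{V},
\begin{equation}\label{after}
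q_s(t)=P(s)\,p(t-s),\qquad t>s.
\end{equation}

\subsection{Stationary regime and the approximation error}

Everywhere below, $c$ and $C$ are positive absolute constants, which may change from line to line.
They do not depend on the neuron, $\lambda$, $\Delta$ or $n$.

Let
$$
K=\min\{k: X_1+\dots+X_k\ge\Delta\},\qquad N=\E K .
$$
Thus $N$ is the mean number of spikes per impulse conveyed by the line, and $1\le N<\infty$.
The chain $s_j$ returns to $\Delta$ after $K$ steps, and from any other state it gets there
stochastically faster. So it has a unique stationary distribution,
\begin{equation}\label{pi}
\pi(S)=\frac1N\sum_{k\ge0}\Pr(\Delta-X_1-\dots-X_k\in S),\qquad S\subset(0,\Delta].
\end{equation}
In the stationary regime,
\begin{equation}\label{rate}
\E P(s_j)=\Pr(s_{j+1}=\Delta)=1/N .
\end{equation}
We have $\Pr(K>i+j)\le\Pr(K>i)\Pr(K>j)$ and $\Pr(K>2N)\le1/2$. Hence
$\Pr(K>j)\le Ce^{-cj/N}$. The index $\tau=\min\{j\ge0:s_j=\Delta\}$ has the stationary law
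$\Pr(\tau=j)=\Pr(K>j)/N$. Therefore
\begin{equation}\label{tau}
\Pr(\tau>m)\le Ce^{-cm/N},\qquad \Big(\sum_{j\ge0}\sqrt{\Pr(\tau=j)}\Big)^2\le CN .
\end{equation}

Each ISI exceeds $\Delta$ with conditional probability at least $e^{-\lambda\Delta}$, and after
such an ISI the state is $\Delta$. So $s_n$ is a function of the infinite past of the stream, and
$q_{s_n}$ is the conditional pdf of $t_n$ given that past.

Let $\|f-g\|=\frac12\int|f-g|$ be the total variation distance. In the stationary regime, define
\begin{equation}\label{eps}
\varepsilon_n=\inf_R\ \E\,\big\|q_{s_n}-R(\,\cdot\mid t_{n-1},\dots,t_0)\big\| ,
\end{equation}
where $R$ runs over all transition kernels of order $n$. The sequence $\varepsilon_n$ does not
increase. Taking $R=p$ and using (\ref{before}), (\ref{rate}), we get
\begin{equation}\label{trivial}
\varepsilon_n\le\varepsilon_0\le\E\|q_{s_0}-p\|\le1/N .
\end{equation}
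By convexity, the true conditional pdf of $t_n$ given $t_{n-1},\dots,t_0$ has error at most
$2\varepsilon_n$. Thus $\varepsilon_n=0$ exactly when the stream is Markov of order $n$. The theorem
of \cite{V} states that $\varepsilon_n>0$ for every $n$.

We write $D$ for relative entropy and use the standard inequalities \cite[Sec.~2.4]{Tsy}
\begin{equation}\label{std}
\begin{gathered}
\|\sqrt f-\sqrt g\|_2^2\le D(f\|g)\le\int\frac{(f-g)^2}{g},\qquad 2\|f-g\|^2\le D(f\|g),\\
\int\sqrt{fg}\le\sqrt{1-\|f-g\|^2}.
\end{gathered}
\end{equation}

\section{Results}

\begin{theorem}\label{T1}
Consider neurons satisfying Cond0--Cond4 with a feedback line satisfying Prop1--Prop3, in the
stationary regime.

(i) For every such neuron, every $\lambda$, every $\Delta$ and every $n\ge1$,
$$
\varepsilon_n\le C\,n^{-2/3}\exp(-c\,n/N^3).
$$

(ii) For every $n\ge1$ there are such a neuron, $\lambda$ and $\Delta$ for which
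$$
\varepsilon_n\ge c\,n^{-2/3}\qquad\text{and}\qquad c\,n\le N^3\le C\,n .
$$
\end{theorem}

So the supremum of $\varepsilon_n$ over the class has the exact order $n^{-2/3}$. The scale $N^3$
in (i) cannot be replaced by one of smaller order either.

\begin{theorem}\label{T2}
Let Prop3 be replaced with Prop3$\,'$, with the other assumptions kept.

(i) For every neuron, $\lambda$, $\Delta$ and $n\ge1$, one has $\varepsilon_n\le Cn^{-1/2}$.

(ii) For every $n\ge1$ there is a perfect integrator with threshold of order $n$, whose feedback
impulse cancels one stored input impulse, such that $\varepsilon_n\ge cn^{-1/2}$ for suitable
$\lambda$ and $\Delta$.
\end{theorem}

\subsection{Proof outline}

An observer of the last $n$ ISIs does not know at which spikes the line was loaded. There are two
ways in which this uncertainty disappears. The first is statistical. If a reset changes the ISI
law by a small relative amount $\kappa$, then the error is about $\kappa/N$, and two hypotheses can
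be told apart after about $N/\kappa^2$ ISIs. The second is merging. Two hypothetical impulses
which arrive within the same ISI lead to the same state afterwards. The distance between them
performs a random walk, so for an irregular neuron they merge after about $N^3$ ISIs. The largest
$\kappa/N$ for which both times are at least $n$ is $n^{-2/3}$.

For the upper bound, this picture has to be justified for an arbitrary pdf $p$. In
Sec.~\ref{info} we bound the error by the effective number of surviving hypotheses. This already
gives Theorem \ref{T2}(i). In Secs.~\ref{two} and \ref{pair} we show that under complete reset
no $p$ can make both mechanisms slow. The key is the identity (\ref{key}), which replaces two
hypotheses about one line by a neuron with two lines and a neuron with none. In Sec.~\ref{many}
we pass from two hypotheses to all of them. The example for Theorem \ref{T1}(ii) is built in
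Secs.~\ref{example} and \ref{real}, and that for Theorem \ref{T2}(ii) in the Appendix.

Equations (\ref{update})--(\ref{after}) and (\ref{eps}) make sense for any pdf $p$ on $(0,\infty)$.
The upper bounds are proven in this generality.

\subsection{The proof}

\subsubsection{Prediction error and the number of hypotheses}\label{info}

Here Eq.~(\ref{after}) is not used. Fix $m\ge1$ with $\Pr(\tau>m)\le1/2$. Let $\Pr'$ and $\E'$
refer to the stationary law conditioned on $\tau\le m$. Let $\F_j$ be generated by
$t_0,\dots,t_{j-1}$. For $j\ge m$, the state $s_j$ is then a function of $\tau$ and
$t_0,\dots,t_{j-1}$. So its conditional law $w_j$ given $\F_j$ has finitely many atoms. Put
$$
z_j=\sum_s\sqrt{w_j(s)},\qquad Z_j=\E' z_j^2,\qquad j\ge m .
$$
Since $z_j\le\sum_i\sqrt{\Pr'(\tau=i\mid\F_j)}$, the Minkowski inequality and (\ref{tau}) give
\begin{equation}\label{Z0}
1\le Z_j\le CN .
\end{equation}

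The next lemma uses the chain rule argument of \cite{SKLV}. It gains a factor $N^{-1/2}$ because
only one ISI in $N$ is affected by the feedback.

\begin{lemma}\label{L1}
$\displaystyle\ \varepsilon_{3m}\le4\sqrt{\frac{\log Z_{2m}}{mN}}+\Pr(\tau>m)$.
\end{lemma}

\Proof
Under $\Pr'$, the conditional pdf of $t_j$ given $\F_j$ is $\bar q_j=\sum_sw_j(s)q_s$. For
$j\ge2m$, the state $s_j$ is determined by $s_{2m}$ and $\F_j$. Hence
$I_j=\E'D(q_{s_j}\|\bar q_j)$ is the conditional mutual information between $s_{2m}$ and $t_j$
given $\F_j$. By the chain rule and the Jensen inequality,
$$
\sum_{j=2m}^{3m-1}I_j\le\E'\sum_sw_{2m}(s)\log\frac1{w_{2m}(s)}\le\E'\log z_{2m}^2\le\log Z_{2m}.
$$
Choose $j$ in this range with $I_j\le(\log Z_{2m})/m$.

Write $s\wedge s'=\min(s,s')$. By (\ref{before}), $q_s$ and $q_{s'}$ agree below $s\wedge s'$, and
each has mass $P(s\wedge s')$ above it. The Cauchy--Schwarz inequality gives
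$$
\|q_s-q_{s'}\|\le\|\sqrt{q_s}-\sqrt{q_{s'}}\|_2\,\sqrt{P(s\wedge s')}.
$$
Let $s,s'$ be drawn independently from $w_j$. By (\ref{std}) and the triangle inequality through
$\sqrt{\bar q_j}$, we have $\E'\|\sqrt{q_s}-\sqrt{q_{s'}}\|_2^2\le4I_j$. By (\ref{rate}),
$\E'P(s\wedge s')\le2\E'P(s_j)\le4/N$. Therefore
$$
\E'\|q_{s_j}-\bar q_j\|\le\E'\|q_s-q_{s'}\|\le4\sqrt{I_j/N}.
$$
Now $\bar q_j$ is a kernel of order $j\le3m$, and on the event $\tau>m$ its error is at most one.
$\Box$\medskip

\noindent{\it Proof of Theorem \ref{T2}(i).} We may assume that $n$ exceeds an absolute constant.
If $N\ge\sqrt n$, use (\ref{trivial}). Otherwise take $m=\lfloor n/3\rfloor$. Lemma \ref{L1} with
(\ref{tau}) and (\ref{Z0}) gives
$$
\varepsilon_n\le C\sqrt{\frac{\log(CN)}{nN}}+Ce^{-c\sqrt n}\le Cn^{-1/2}.\qquad\Box
$$

\subsubsection{Two hypotheses and a neuron with two lines}\label{two}

From now on (\ref{after}) is assumed. Take two initial states $s<s'$, and update both by
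(\ref{update}) with the same ISIs. This gives sequences $s_j$ and $s'_j$. They merge at the first
ISI with $t_j\ge\max(s_j,s'_j)$, and coincide afterwards. Let $U_l$ be the event $s_l\ne s'_l$.

We need four laws of $(t_0,\dots,t_{l-1})$. They are denoted by $\PP_s$, $\PP_{s'}$, $\QQ$,
$\PP^0$, and their densities are, respectively,
$$
\prod_{j<l}q_{s_j}(t_j),\qquad\prod_{j<l}q_{s'_j}(t_j),\qquad
\prod_{j<l}q_{s_j\wedge s'_j}(t_j),\qquad\prod_{j<l}p(t_j).
$$
The quantity
$$
B_l(s,s')=B_l(s',s)=\int_{U_l}\sqrt{d\PP_s\,d\PP_{s'}}
$$
is small if the two hypotheses have either merged or become distinguishable.

On $U_l$, each $t_j$ is less than the larger of the two states. So (\ref{before}) gives
$q_{s_j}(t_j)q_{s'_j}(t_j)=q_{s_j\wedge s'_j}(t_j)p(t_j)$, and
\begin{equation}\label{key}
B_l(s,s')=\int_{U_l}\sqrt{d\QQ\,d\PP^0}\le\sqrt{\QQ(U_l)\,\PP^0(U_l)} .
\end{equation}

Until merging, $\QQ$ describes a neuron which is reset by two lines. We regard $\QQ$ as extended to
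infinite sequences by the same rule. Say that the ISI $t_j$ contains an {\em arrival} if
$t_j>s_j\wedge s'_j$, and call $t_j-s_j\wedge s'_j$ its {\em overshoot}. By (\ref{after}), the
consecutive overshoots $x_1,x'_1,x_2,x'_2,\dots$ are independent under $\QQ$ and have pdf $p$.

Until merging, the arrivals come from the two lines in turn. Their moments
$\alpha_1<\alpha'_1<\alpha_2<\alpha'_2<\dots$ satisfy
$$
\alpha_1=s,\quad\alpha'_1=s',\quad
\alpha_{i+1}=\alpha_i+x_i+\Delta,\quad\alpha'_{i+1}=\alpha'_i+x'_i+\Delta .
$$
So, if there is no merging at the first $2k$ arrivals, then
\begin{equation}\label{walk}
\alpha'_{i+1}-\alpha_{i+1}=s'-s+\xi_1+\dots+\xi_i>0\quad\text{for } i\le k,
\end{equation}
where $\xi_i=x'_i-x_i$. The $\xi_i$ are independent and symmetric, whatever $p$ is.

Finally, the number of ISIs needed for the next arrival has conditional mean at most $N$. By the
Markov inequality,
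\begin{equation}\label{arrivals}
\QQ(\text{the first $l$ ISIs contain fewer than $k$ arrivals})\le kN/l .
\end{equation}

\subsubsection{Uniform bound for $B_l(s,s')$}\label{pair}

\begin{lemma}\label{L2}
There is an absolute constant $A\ge1$ with the following property. If $1\le L\le\sqrt N$,
$0<s'-s\le\Delta/L$ and $l\ge AN^3/L^2$, then $B_l(s,s')\le1/16$.
\end{lemma}

\Proof
Put $\eta=1/1000$ and $\xi=X_1-X_2$.\medskip

\noindent{\it Case 1: $\E\min(|\xi|,\Delta)\ge\eta\Delta/N$.} Here the hypotheses merge.

Let $d=\Delta/L$ and $V=\E\min(\xi^2,d^2)$. At least one of the inequalities
$$
\E\big(|\xi|;\,|\xi|\le d\big)\ge\frac{\eta\Delta}{2N},\qquad\Pr(|\xi|>d)\ge\frac{\eta}{2N}
$$
holds. Since $d^2\ge\Delta^2/N$, either of them gives $V\ge c\Delta^2/N^2$. Thus
$$
b=\lceil8d^2/V\rceil\le CN^2/L^2 .
$$
Let $W_i=\xi_1+\dots+\xi_{ib}$. The sum $\sum_{i\le b}\min(\xi_i^2,d^2)$ has mean $bV\ge8d^2$ and
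variance at most $d^2bV$. By the Chebyshev inequality, it is at least $4d^2$ with probability at
least $1/2$.

Condition on the values $|\xi_i|$. The signs are then independent and fair, so the fourth moment of
$W_1$ is at most three times its squared second moment. By the Paley--Zygmund inequality,
$W_1^2\ge\frac14\sum_{i\le b}\xi_i^2$ with conditional probability at least $3/16$. By symmetry,
$\Pr(W_1\ge d)\ge3/64$.

The Sparre Andersen theorem \cite[Ch.~XII]{Feller} states that a random walk with a symmetric
continuous step distribution is positive at each of its first $r$ steps with probability
$\binom{2r}{r}4^{-r}\le r^{-1/2}$. Conditioning on the first step, we get
$$
\frac3{64}\Pr(W_1,\dots,W_r>-d)\le\Pr(W_1,\dots,W_{r+1}>0)\le r^{-1/2}.
$$
Now (\ref{key}), (\ref{walk}) with $k=rb$, and (\ref{arrivals}) give
$$
B_l(s,s')^2\le\QQ(U_l)\le22r^{-1/2}+2rbN/l\le22r^{-1/2}+Cr/A .
$$
It remains to choose $r$ large and then $A$ large.\medskip

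\noindent{\it Case 2: $\E\min(|\xi|,\Delta)<\eta\Delta/N$.} Here the resets are visible.

Let $M$ be a median of $X$. If $M\ge\Delta$, then $\PP^0(U_l)\le2^{-l}$, and (\ref{key}) suffices.
So let $M<\Delta$.

Put $\rho=\E\min(|X-M|,\Delta)$. Given $X_1$, the variable $X_2$ lies on the other side of $M$ with
probability $1/2$. Hence $\rho\le2\eta\Delta/N$. The Wald identity gives
$\Delta/N\le\E\min(X,\Delta)\le M+\rho$. It follows that
\begin{equation}\label{conc}
\rho\le3\eta M,\qquad\delta=\Pr(|X-M|\ge M/4)\le12\eta .
\end{equation}
Choose $u,v$ with $P(u)=2/3$ and $P(v)=1/3$. Then $3M/4<u<v<5M/4$. Let $J=[v-u,v]$. We claim two
facts.
\begin{itemize}
\item[(a)] $\|q_\sigma-p\|\ge1/4$ for every state $\sigma\in J$.
\item[(b)] For every $y\in(0,\Delta]$, with probability at least $1/128$ either $X_1\ge y$, or the
sequence $y_i=y-X_1-\dots-X_i$ visits $J$ at some $i\ge1$.
\end{itemize}

For (a), note that for $x\ge\sigma$ the masses of $(x,\infty)$ under $q_\sigma$ and $p$ differ by
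$P(\sigma)P(x-\sigma)-P(x)$. If $\sigma\le M/2$, take $x=v$. The difference is at least
$\frac23(1-\delta)-\frac13$. If $\sigma>M/2$, take $x=5M/4$. The difference is at least
$\frac13(1-\delta)-\delta$. Both numbers exceed $1/4$.

For (b), if $y\le v$, then $\Pr(X_1\ge y)\ge1/3$. Let $y>v$. Each step exceeds $M$ with probability
$1/2$, so the mean number of visits of $(y_i)_{i\ge0}$ to an interval of length $M$ is at most 2.
Apply this to the intervals $(v+kM,v+(k+1)M]$. The probability of a jump from above $v+2M$ directly
to $(-\infty,v]$ is then at most
$$
2\sum_{k\ge2,\ kM<\Delta}P(kM)\le\frac2M\int_0^\Delta P(M+x)\,dx\le\frac{2\rho}M<\frac12 .
$$
So the sequence visits $(v,v+2M]$ with probability at least $1/2$. With conditional probability at
least $4^{-3}$, the three steps after the first such visit all lie in $[3M/4,u]$. These steps take
the sequence below $v$, and none of them can jump over $J$. This proves (b).

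Now consider, under $\QQ$, an arrival before merging. Let $y$ be the time to live of the impulse in
the other line at this moment. If the overshoot is at least $y$, the hypotheses merge. Otherwise,
by (\ref{before}), the values of $s_j\wedge s'_j$ up to the next arrival are distributed as the
positive terms of $y_1,y_2,\dots$. So each stretch from one arrival to the next gives either merging
or a visit to $J$, with conditional probability at least $1/128$.

Let $\nu$ be the number of $j<l$ with $s_j\wedge s'_j\in J$. Using (\ref{arrivals}) and $l\ge AN$,
we get for any $r$ and $k$
\begin{equation}\label{few}
\QQ(U_l,\ \nu<r)\le\Pr\big(\mathrm{Bin}(k,1/128)<r\big)+(k+1)/A .
\end{equation}
By (a) and (\ref{std}), $\int\sqrt{q_\sigma p}\le\theta=\sqrt{15/16}$ for $\sigma\in J$. For other
$\sigma$ this integral is at most one. Integrating over $t_{l-1},\dots,t_0$ in turn gives
$\int\theta^{-\nu}\sqrt{d\QQ\,d\PP^0}\le1$. Split the integral in (\ref{key}) according to whether
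$\nu\ge r$. This gives
$$
B_l(s,s')\le\theta^r+\sqrt{\QQ(U_l,\ \nu<r)} .
$$
By (\ref{few}), this is at most $1/16$ if we choose $r$, then $k$, and then $A$ large. $\Box$

\subsubsection{Decay of the number of hypotheses}\label{many}

Summing Lemma \ref{L2} over all pairs would lose a logarithmic factor. We avoid this by treating
close hypotheses first. The notation is that of Sec.~\ref{info}.

\begin{lemma}\label{L3}
For every $l\ge1$, $\ Z_{m+l}\le1+C\,(N^3/l)\,e^{-cl/N^3}$.
\end{lemma}

\Proof
Let $j\ge m$, let $L\le\sqrt N$ be a positive integer, and let $l\ge AN^3/L^2$. Condition on $\F_j$,
and write $w=w_j$, $z=z_j$. Let $f_s$ be $w(s)$ times the density of $\PP_s$, as a function of the
next $l$ ISIs. Write $s\to\sigma$ if these ISIs take the state $s$ to $\sigma$. By the Bayes formula,
$$
\E'(z_{j+l}^2\mid\F_j)=\int\Big(\sum_\sigma\Big(\sum_{s\to\sigma}f_s\Big)^{1/2}\Big)^2 .
$$
Divide the atoms of $w$ into $g$ groups $G$, each of diameter at most $\Delta/L$. By subadditivity of
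the square root and the Cauchy--Schwarz inequality, the last integral is at most
$$
g\sum_G\int\Big(\sum_\sigma\Big(\sum_{s\in G,\ s\to\sigma}f_s\Big)^{1/2}\Big)^2 .
$$
Expand the square. The diagonal terms integrate to $w(G)$. The other terms involve only pairs which
have not merged, and contribute at most $\sum_{s\ne s'\in G}\sqrt{w(s)w(s')}\,B_l(s,s')$. By Lemma
\ref{L2},
\begin{equation}\label{groups}
\E'(z_{j+l}^2\mid\F_j)\le g\Big(1+\frac1{16}\sum_G\sum_{s\ne s'\in G}\sqrt{w(s)w(s')}\Big).
\end{equation}
With $L=1$ and a single group, this gives
\begin{equation}\label{rec1}
Z_{j+l}-1\le(Z_j-1)/16,\qquad l\ge AN^3 .
\end{equation}

For general $L$, call $\sum_{s\in G}\sqrt{w(s)}$ the size of $G$. Let each atom of size above $z/L$
be a group by itself. Cut $(0,\Delta]$ into $L$ equal intervals. In each interval, add the remaining
atoms to a group one by one, and start a new group when the size reaches $z/L$. There are at most
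$L$ groups of size at least $z/L$, and at most $L$ others. So $g\le2L$. A group with more than one
atom has size at most $2z/L$, so the double sum in (\ref{groups}) is at most $2z^2/L$. Hence
\begin{equation}\label{rec2}
Z_{j+l}\le2L+Z_j/4,\qquad l\ge AN^3/L^2 .
\end{equation}

Let $i$ be the largest integer with $4^i\le N$, and let $0\le k\le i$. Starting from (\ref{Z0}),
apply (\ref{rec2}) with $L=2^i,2^{i-1},\dots,2^k$ in turn. This requires at most $3AN^3/4^k$ ISIs,
and the last stage may be made longer. So for $l\ge3AN^3/4^k$,
$$
Z_{m+l}\le\sum_{a=k}^i4^{k-a}\,2^{a+1}+4^{k-i-1}CN\le C4^k .
$$
For $k>i$ the bound $Z_{m+l}\le C4^k$ holds by (\ref{Z0}). Choosing the least admissible $k\ge0$, we
get $Z_{m+l}\le C(1+N^3/l)$ for all $l\ge1$. This proves the lemma for $l\le6AN^3$. For larger $l$,
the first $\lceil3AN^3\rceil$ ISIs bring $Z$ below a constant. Repeated use of (\ref{rec1}) then
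gives $Z_{m+l}-1\le Ce^{-cl/N^3}$, which is the claim with a smaller $c$. $\Box$\medskip

\noindent{\it Proof of Theorem \ref{T1}(i).} We may assume that $n$ exceeds an absolute constant.
If $N\ge n^{2/3}$, then $n/N^3\le1$ and (\ref{trivial}) suffices. Otherwise take
$m=\lfloor n/3\rfloor$. By (\ref{tau}),
$$
\Pr(\tau>m)\le Ce^{-cn^{1/3}}e^{-cn/N^3}.
$$
Lemma \ref{L3} and the inequality $\log(1+x)\le3x^{1/3}$ give
$$
\log Z_{2m}\le CNn^{-1/3}e^{-cn/N^3}.
$$
Substitute both bounds into Lemma \ref{L1}. The factor $N$ cancels, and the claim follows. $\Box$

\subsubsection{A pdf with error of order $n^{-2/3}$}\label{example}

Let $\Delta$ be a large integer and $\kappa=1/\Delta$. Let $p$ have the hazard rate $h=p/P$ given by
$$
h(t)=1-\kappa\ \text{ for } t<1,\qquad h(t)=1\ \text{ for } t\ge1 .
$$
Then $P(t)=\exp(-t+\kappa\min(t,1))$. This $p$ violates Cond4, which will be repaired in
Sec.~\ref{real}.

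By (\ref{after}), $1-\kappa\le q_s(t)/p(t)\le e^\kappa$ for $t>s$. Hence, by (\ref{std}),
\begin{equation}\label{small}
\|q_s-p\|\le\kappa P(s),\qquad D(q_s\|p)\le4\kappa^2P(s).
\end{equation}
On the other hand, if $1\le\sigma\le2$ and $\sigma'\ge3$, then comparing the masses of
$(\sigma+1,\infty)$ gives
\begin{equation}\label{large}
\|q_\sigma-q_{\sigma'}\|\ge P(\sigma)P(1)-P(\sigma+1)\ge e^{-3}\kappa .
\end{equation}

Under each of the four laws of Sec.~\ref{two}, the conditional firing intensity always lies in
$[1/2,1]$. In particular, the renewal density of $p$ lies in $[1/2,1]$. So $\Delta/2\le N\le2\Delta$,
and by (\ref{pi}) the density of $\pi$ on $(0,\Delta)$ is at least $1/(4\Delta)$. By (\ref{rate}),
(\ref{trivial}) and (\ref{small}),
\begin{equation}\label{e0}
\varepsilon_j\le2\Delta^{-2},\qquad j\ge0 .
\end{equation}

We use Le Cam's two-point method \cite[Ch.~2]{Tsy}. Let $\gamma>0$ be a small absolute constant, and
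put
$$
k=\lfloor\gamma\Delta^2\rfloor,\qquad l=80k\Delta,\qquad
s\in[\Delta/8,\Delta/4],\qquad s'=s+\Delta/2 .
$$
Let $\mathcal G$ be the event that at least $k/4$ indices $j<l$ have $s_j\in[1,2]$ and $s'_j\ge3$.
Consider four events under $\QQ$.
\begin{enumerate}
\item The first $l$ ISIs contain at least $2k$ arrivals. By (\ref{arrivals}), this fails with
probability at most $1/20$.
\item $|\xi_1+\dots+\xi_i|\le\Delta/4$ for all $i\le k$. Since $\E\xi_1^2\le16$, the Kolmogorov
inequality bounds the probability of failure by $256\gamma$.
\item $x_i,x'_i<\Delta/4$ for all $i\le k$. This fails with probability at most $2ke^{-\Delta/8}$.
\item For at least $k/4$ of the first $k$ impulses of the first line, there is a spike at which the
impulse has time to live in $[1,2]$. For each impulse the conditional probability of this is at
least $1-e^{-1/2}>1/3$. So the probability of failure tends to zero as $k\to\infty$.
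\end{enumerate}

Suppose that all four hold. By induction, events 2 and 3 give
$\alpha'_i-\alpha_i\in[\Delta/4,3\Delta/4]$, $x_i<\alpha'_i-\alpha_i$ and
$x'_i<\alpha_{i+1}-\alpha'_i$ for $i\le k$. So there is no merging at the first $2k$ arrivals.
During $[\alpha_i-2,\alpha_i-1]$ the second line already holds the impulse due at $\alpha'_i$, whose
time to live exceeds $\Delta/4\ge3$. Thus $\mathcal G$ holds. For small $\gamma$ and large $\Delta$
we conclude that $\QQ(\mathcal G)\ge0.8$.

Next we compare the laws. Under each of them, $l$ ISIs last at most $2l$ on average. So each line
delivers on average at most $1+2l/\Delta$ impulses. By the chain rule and (\ref{small}), each of
$\PP_s$, $\PP_{s'}$, $\QQ$ has relative entropy at most
$$
8\kappa^2(1+2l/\Delta)\le C\gamma
$$
with respect to $\PP^0$. Fix $\gamma$ so small that, by (\ref{std}), all three are within $1/20$ of
$\PP^0$ in total variation. Then the measure $\mu=\min(\PP_s,\PP_{s'})$ satisfies
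$\mu(\mathcal G)\ge1/2$.

Let $R_j$ be any kernels of orders $j=0,\dots,l-1$. They depend on the ISIs only. By the triangle
inequality and (\ref{large}),
$$
\sum_{j<l}\Big(\int\|q_{s_j}-R_j\|\,d\PP_s+\int\|q_{s'_j}-R_j\|\,d\PP_{s'}\Big)
\ge\int\sum_{j<l}\|q_{s_j}-q_{s'_j}\|\,d\mu\ge\frac{k\kappa}{8e^3}.
$$
Integrate over $s\in[\Delta/8,\Delta/4]$ and use the lower bound on the density of $\pi$. This gives
$\sum_{j<l}\varepsilon_j\ge c_1l\Delta^{-2}$ with an absolute constant $c_1>0$. By (\ref{e0}) and
monotonicity, the same sum is at most $2n\Delta^{-2}+l\varepsilon_n$. Hence
$$
\varepsilon_n\ge\tfrac12c_1\Delta^{-2}\qquad\text{whenever } n\le c_1l/4 .
$$
Since $l\ge c\Delta^3$, we can take $\Delta=\lceil C_1n^{1/3}\rceil$ with a large absolute constant
$C_1$. Then $\varepsilon_n\ge cn^{-2/3}$, and $N^3$ is of order $n$.

\subsubsection{A neuron which realizes the example}\label{real}

Keep $n$, $\Delta$ and $p$ as above. Let $H(t)=\int_0^th$ and $\lambda>1$. Define a neuron as follows.
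In the resting state, the first input impulse starts a clock. When the second impulse comes, at
clock time $T$, the neuron stores the number $Y=H^{-1}(\lambda T)$, which exceeds $T$. It fires at
the first input impulse after clock time $Y$. Firing, or an inhibitory impulse, returns it to rest.

This neuron satisfies Cond0--Cond3. Since $\lambda T$ is a standard exponential variable, $Y$ has pdf
$p$. Without feedback, the ISI is the sum of $Y$ and two independent exponential waiting times. Its
pdf is the convolution
$$
p^\lambda=p*(\lambda^2te^{-\lambda t}).
$$
It satisfies Cond4, and $\|p^\lambda-p\|\to0$ as $\lambda\to\infty$.

Mark the quantities built from $p^\lambda$ with the index $\lambda$. By (\ref{before}) and
(\ref{after}), $\|q_s^\lambda-q_s\|\le2\|p^\lambda-p\|$ for all $s$. Each term of the series
(\ref{pi}) converges in total variation. The $k$th term has mass at most $\Pr(K>k)$, because the new
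ISIs are stochastically longer. So $N^\lambda\to N$ and $\|\pi^\lambda-\pi\|\to0$. Coupling the two
streams step by step in (\ref{eps}) gives
$$
|\varepsilon_n^\lambda-\varepsilon_n|\le\|\pi^\lambda-\pi\|+2(n+1)\|p^\lambda-p\|\to0 .
$$
A sufficiently large $\lambda$ proves Theorem \ref{T1}(ii). $\Box$

\section{Discussion and Conclusions}

The theorem of \cite{V} gives $\varepsilon_n>0$ for every neuron of the class. Theorem \ref{T1}
shows how far this can be strengthened. The error can be as large as $cn^{-2/3}$, and no choice of
neuron, stimulus intensity or delay makes it larger than $Cn^{-2/3}$. Equivalently, the least Markov
order which guarantees a small error $\varepsilon$ throughout the class grows as
$\varepsilon^{-3/2}$. If partial reset is admitted, it grows as $\varepsilon^{-2}$.

The reason for the difference is seen in Lemma \ref{L2}. A complete reset can be hard to detect only
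in an irregularly firing neuron, and irregular firing makes the hypotheses about the line merge. A
weak partial reset can be hard to detect in a regularly firing neuron as well.

The lower bounds concern the worst case at a given $n$. Under complete reset this is unavoidable,
since by Theorem \ref{T1}(i) the error of a fixed neuron decays exponentially. The neuron of
Sec.~\ref{real} is an abstract one, and we do not know the worst order within the leaky
integrate-and-fire family. The error (\ref{eps}) is an average for the next ISI, and is not a distance
between the laws of long spike trains. Finally, the proof of Theorem \ref{T1}(i) relies on
Eq.~(\ref{after}), and hence on the Poisson stimulus. It remains open whether the exponent $2/3$
survives for a general renewal input.

\appendix

\section{Appendix}

Here we prove Theorem \ref{T2}(ii). The neuron stores input impulses without decay and fires when it
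holds $\Theta\ge2$ of them. An inhibitory impulse removes one stored impulse, if there is any. Take
$\lambda=\Theta$ and $\Delta=3/2$. Let $\Gamma_i$ be the pdf of the moment of the $i$th input
impulse. Then $p=\Gamma_\Theta$, and Cond0--Cond4, Prop1, Prop2, Prop3$'$ hold.

Let $S=[0.4,0.6]$. By the exponential tail bounds for the Poisson distribution, each of the following
statements fails with probability at most $Ce^{-c\Theta}$.
\begin{itemize}
\item From the state $\Delta$, the neuron fires at the $\Theta$th input impulse, at a moment in
$[0.9,1.1]$. The next state lies in $S$.
\item From a state in $S$, inhibition finds between $1$ and $\Theta-1$ stored impulses. The neuron
fires at the $(\Theta+1)$th input impulse, and the next state is $\Delta$.
\end{itemize}
As $\Theta\to\infty$ we have $\Pr(K=2)\to1$. The tail of $K$ is submultiplicative, so $N\to2$. By
(\ref{pi}), both $\pi(\{\Delta\})$ and $\pi(S)$ exceed $1/3$ for large $\Theta$.

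Let $\mathbb A$ be the law of $n$ independent ISIs with the alternating pdfs
$\Gamma_\Theta,\Gamma_{\Theta+1},\dots$. Let $\mathbb A'$ be the same with the opposite alternation.
Given $s_0=\Delta$, or given $s_0\in S$, the first $n$ ISIs have the law $\mathbb A$ or $\mathbb A'$,
respectively, up to $Cne^{-c\Theta}$ in total variation. Up to the same mean error, $q_{s_n}$ is
$\Gamma_\Theta$ in one case and $\Gamma_{\Theta+1}$ in the other. The triangle inequality gives
\begin{equation}\label{Alow}
\varepsilon_n\ge\tfrac13\,(1-\|\mathbb A-\mathbb A'\|)\,\|\Gamma_\Theta-\Gamma_{\Theta+1}\|
-Cne^{-c\Theta}.
\end{equation}

Since $\Gamma_{\Theta+1}(t)/\Gamma_\Theta(t)=t$, the Jensen inequality gives
$$
D(\Gamma_{\Theta+1}\|\Gamma_\Theta)\le\log\frac{\Theta+1}\Theta,\qquad
D(\Gamma_\Theta\|\Gamma_{\Theta+1})\le\log\frac\Theta{\Theta-1}.
$$
For $\Theta>2n$ we get $D(\mathbb A\|\mathbb A')\le1/2$, and so $\|\mathbb A-\mathbb A'\|\le1/2$ by
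(\ref{std}). Comparing the masses of $(1,\infty)$,
$$
\|\Gamma_\Theta-\Gamma_{\Theta+1}\|\ge e^{-\Theta}\frac{\Theta^\Theta}{\Theta!}
\ge\frac1{e\sqrt\Theta}.
$$
Take $\Theta=C_2n$ with a large absolute integer $C_2$. Then (\ref{Alow}) gives
$\varepsilon_n\ge cn^{-1/2}$ for all $n\ge1$. $\Box$

\end{document}
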